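\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}

\title{Approximate controllability of multi-input linear delay equations\\
is undecidable under small uncertainty in the delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
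We consider linear difference delay equations with integer matrices, several inputs, and a distributed delay with constant kernel. We prove that no algorithm decides whether their $L^q$ approximate controllability persists under all sufficiently small perturbations of the delays, or whether it holds on a given box of delays. This is already so for certain fixed dimensions and the nominal delays $1,\dots,N$. More precisely, every sufficiently small nonnegative upper semicomputable number is, for some such system, the distance from the nominal delays to the uncontrollable ones. Both questions are also undecidable for the spectral controllability of multi-input retarded equations $\dot x(t)=A_0x(t)+A_1x(t-1)+Bu(t)$, when the delay is perturbed separately in each component of the state. In contrast, for the difference equations, controllability at given rational delays and controllability for almost all delays are decidable.
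\end{abstract}

\section{Introduction}

We ask whether an algorithm can test the controllability of the linear difference delay equation
\begin{equation}\label{eq:diff}
x(t)=\sum_{j=1}^N A_jx(t-\Lambda_j)+G\int_0^{\Lambda_N}x(t-s)\,ds+Bu(t),\qquad t\ge0,
\end{equation}
where $x(t)\in\R^d$, $u(t)\in\R^m$, the matrices $A_j$, $G$, $B$ are constant, and $0<\Lambda_1<\dots<\Lambda_N$. We ask the same question for the retarded equation
\begin{equation}\label{eq:ret}
\dot x(t)=A_0x(t)+A_1\bigl(x_1(t-\Lambda_1),\dots,x_d(t-\Lambda_d)\bigr)^T+Bu(t),\qquad t\ge 0,
\end{equation}
in which each component of the state has its own positive delay.

Both equations are tied to one-dimensional hyperbolic PDEs. In-domain couplings give rise to distributed delays \cite{AD}, and System~\eqref{eq:ret} is a network of transport equations of lengths $\Lambda_1,\dots,\Lambda_d$ joined by an ODE. Frequency criteria for approximate controllability were found by Manitius \cite{Man} for retarded equations and by Yamamoto \cite{Y} for pseudo-rational systems. Difference equations without distributed delay are treated in \cite{CMS,CFMS}. Fueyo \cite{F1,F2} added distributed delays and bounded the control time. The frequency criteria all require a matrix to have full rank at \emph{every} complex number. The conclusion of \cite{F1} asks for numerical algorithms which check this for systems that are not scalar.

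A numerical algorithm reads finitely many digits of the delays before it stops. If its answer ``controllable'' is reliable, it has therefore certified a whole neighbourhood of the delay vector. So the property to be tested is controllability for all nearby delays. For stability, the corresponding notion is classical and can be checked. By the Hale--Silkowski criterion \cite[Chapter~9]{HV}, the uncontrolled equation with $G=0$ is exponentially stable for all nearby delays if and only if $\sum_jA_je^{i\theta_j}$ has spectral radius less than one for all real $\theta_j$. For rational matrices this is decidable by Tarski's theorem. Bounds on stability radii in the delays are computed in \cite{MFN}.

We show that controllability admits no such test. Call \emph{delay margin} the distance from a nominal delay vector to the set of delay vectors at which controllability fails. Our main result, Theorem~\ref{th:main}, provides fixed $d,m,N$ and $\rho_0>0$ such that the infimum of any computable sequence of rationals in $[0,\rho_0]$ is the delay margin, at $(1,\dots,N)$, of a system \eqref{eq:diff} with integer matrices. The matrices are computed from a program for the sequence. Corollary~\ref{cor:main} draws three consequences:
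\begin{itemize}
\item controllability on a fixed box of delays is undecidable;
\item controllability for all nearby delays is undecidable, even by an algorithm that is allowed to revise its answer finitely many times;
\item there is a system with integer matrices whose delay margin is not a computable number.
\end{itemize}
Theorem~\ref{th:ret} shows that spectral controllability of System~\eqref{eq:ret}, near $(1,\dots,1)$ or on a fixed box around this point, is undecidable too. In both theorems the numbers of inputs and delays are large. For comparison, Proposition~\ref{prop:dec} shows that controllability of System~\eqref{eq:diff} with rational matrices is decidable at rational delays, and that so is controllability for almost all delays.

The closest earlier result that we know is the NP-hardness of robust stability with uncertain delays, due to Toker and \"Ozbay \cite{TO}. Undecidability results for nonlinear and switched systems are surveyed in \cite{BT}. Like Richardson's theorem on elementary functions \cite{R}, our proof starts from Diophantine equations. However, the usual devices, namely sums of squares and the equation $\sin\pi y=0$, are not directly available. The frequency $p$ is complex, the rank condition only provides holomorphic equations, and a delay enters these equations only through $e^{-p\Lambda_j}$. High on the imaginary axis these exponentials range freely over the unit circle as the delays range over a box, so that the problem there is semialgebraic.

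We work off the imaginary axis, where a varying delay traces a logarithmic spiral. The gap that the spiral leaves around $-1$ turns equations into inequalities. Its tangent at $1$ then provides real variables, and its crossings of the positive axis provide integers. Real variables are multiplied by means of similar triangles, as in the von Staudt constructions behind Mn\"ev's universality theorem \cite{Mn}. A related phenomenon in model theory is Hieronymi's theorem \cite{Hi} that two multiplicatively independent geometric progressions define $\Z$ in the real field; there, inequalities and arbitrary quantifiers are available from the start.

Section~\ref{sec:not} fixes the notation. Section~\ref{sec:pre} gives the frequency criterion that we use, with a correction to the one in \cite{F1}, and Section~\ref{sec:dec} treats the decidable cases. Sections~\ref{sec:spiral} and~\ref{sec:arith} encode Diophantine equations by linear relations along a spiral. Section~\ref{sec:real} realizes these relations by delay systems, and Section~\ref{sec:main} contains the main theorems.

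\section{Notation}\label{sec:not}

We write $\N=\{0,1,\dots\}$, and $\|\cdot\|$ is the maximum norm. For a frequency $p\in\C$ we always put
\[
\sigma=\re p,\qquad \omega=\im p,\qquad r=|p|,
\]
and we set
\[
\Omega=\{p\in\C:\ \omega>0,\ \tfrac12\le|\sigma|\le 2\log r\}.
\]
Note that $p/r\to i$ as $r\to\infty$ in $\Omega$. The words ``for large $p$'' mean ``for all $p\in\Omega$ with $r$ above some threshold'', and the symbols $O$ and $o$ refer to the same limit.

A set of integer tuples is \emph{recursively enumerable} if some program prints exactly its elements. A real number is \emph{upper semicomputable} if it is the infimum of a computable sequence of rationals. A decision problem is \emph{decidable in the limit} if some algorithm prints, on each input, an infinite sequence of answers of which all but finitely many are correct. We use the following classical facts.
\begin{enumerate}[(F1)]
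\item (Davis--Putnam--Robinson--Matiyasevich, see \cite{Mat}.) If $S\subset\Z^k$ is recursively enumerable, there is a polynomial $U$ with integer coefficients such that $a\in S$ if and only if $U(a,y)=0$ for some integer tuple $y$.
\item (See \cite{So}.) It is undecidable whether a given program prints the empty set. Whether it prints a finite set is a $\Sigma^0_2$-complete problem, hence not decidable in the limit.
\end{enumerate}

\section{Controllability definitions and prerequisites}\label{sec:pre}

Let $q\in[1,+\infty)$. System~\eqref{eq:diff} is well posed for $L^q$ controls in the state space $L^q([-\Lambda_N,0],\R^d)$, see \cite[Proposition~2]{F1}.

\begin{definition}
System~\eqref{eq:diff} is \emph{$L^q$ approximately controllable in time $T$} if, from each initial state, the final states $x(T+\cdot)$ produced by the controls $u\in L^q([0,T],\R^m)$ are dense in the state space. It is \emph{controllable at} $\Lambda=(\Lambda_1,\dots,\Lambda_N)$ if this holds for some $T>0$.
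\end{definition}

By the next proposition, the latter notion does not depend on $q$. Put
\[
H(p)=I_d-\sum_{j=1}^NA_je^{-p\Lambda_j}-G\int_0^{\Lambda_N}e^{-ps}\,ds .
\]

\begin{proposition}\label{prop:crit}
System~\eqref{eq:diff} is controllable at $\Lambda$ if and only if
\begin{enumerate}[(a)]
\item $\rank[H(p),B]=d$ for every $p\in\C$, and
\item the pencil $[A_N+sG,B]$ has rank $d$ over $\R(s)$.
\end{enumerate}
In that case it is $L^q$ approximately controllable in every time $T>2d\Lambda_N$.
\end{proposition}

\begin{proof}
Consider the convolution ring of distributions with compact support in $(-\infty,0]$, and the prime ideal $\mathcal J$ of those whose support does not contain $0$. Let $\mathbb F$ be the fraction field of the quotient. Let $\chi$ be the indicator function of $[-\Lambda_N,0]$, and
\[
Q=I_d\delta_{-\Lambda_N}-\sum_{j=1}^NA_j\delta_{\Lambda_j-\Lambda_N}-G\chi .
\]
We use Yamamoto's theorem \cite[Theorem~4.1]{Y} together with \cite[Proposition~4, Theorems~5 and~11, Remark~5]{F1}. They say that, for each $q$, controllability in some time and controllability in every time $T>2d\Lambda_N$ are both equivalent to the conjunction of (a) and $\rank_{\mathbb F}[Q,B\delta_0]=d$.

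Modulo $\mathcal J$ we have $Q=-(A_N\delta_0+G\chi)$. For $k\ge1$, the $k$-th convolution power of $\chi$ equals $|t|^{k-1}/(k-1)!$ on $(-\Lambda_N,0)$. Hence no nonzero real polynomial in $\chi$ lies in $\mathcal J$, and $s\mapsto\chi$ embeds $\R(s)$ in $\mathbb F$. Rank is preserved by field extensions, so the rank condition over $\mathbb F$ is (b).
\end{proof}

\begin{remark}
In \cite[Theorem~15]{F1}, the condition $\rank[A_N,B]=d$ appears in place of (b). It implies (b), but it is not necessary for controllability. Consider
\[
x_1(t)=\int_0^1x_2(t-s)\,ds,\qquad x_2(t)=u(t),
\]
for which $\rank[A_N,B]=1$, and let $T\ge2$. The control on $[T-1,T]$ prescribes $x_2$ on this interval and fixes $x_1(T)$. Since $\dot x_1(t)=u(t)-u(t-1)$, the control on $[T-2,T-1]$ can make $x_1|_{[T-1,T]}$ any $W^{1,q}$ function with this final value. Such functions are dense in $L^q$. The difference equations that we construct below all satisfy $\rank[A_N,B]=d$.
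\end{remark}

\begin{definition}
System~\eqref{eq:ret} is \emph{spectrally controllable at} $\Lambda\in(0,\infty)^d$ if
\[
\rank\bigl[pI_d-A_0-A_1\diag(e^{-p\Lambda_1},\dots,e^{-p\Lambda_d}),\,B\bigr]=d\qquad\text{for every }p\in\C .
\]
\end{definition}

\begin{definition}
Fix the matrices of System~\eqref{eq:diff}. Its \emph{delay margin} at $\Lambda^0$ is the infimum of $\|\Lambda-\Lambda^0\|$ over the delay vectors $\Lambda$ at which it is not controllable, with $\inf\emptyset=+\infty$. For System~\eqref{eq:ret} we make the same definition with spectral controllability.
\end{definition}

\section{Rational delays and generic delays}\label{sec:dec}

We first record what can be decided. The arguments are of a standard kind; see \cite{GL} for the role of greatest common divisors and of transcendence theory when the delays are commensurate.

\begin{proposition}\label{prop:dec}
For System~\eqref{eq:diff} with rational matrices, the following problems are decidable:
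\begin{enumerate}[(i)]
\item is the system controllable for Lebesgue almost every delay vector?
\item is the system controllable at a given rational delay vector?
\end{enumerate}
\end{proposition}

\begin{proof}
Condition (b) of Proposition~\ref{prop:crit} is decidable and does not involve $\Lambda$. At $p=0$, condition (a) concerns the matrix $[I_d-\sum_jA_j-\Lambda_NG,B]$. It holds either for no $\Lambda_N$ or for all but finitely many, and it is decidable in both problems. For $p\ne0$, condition (a) says that the $d\times d$ minors of
\[
\Bigl[p\Bigl(I_d-\sum_jA_jz_j\Bigr)-(1-z_N)G,\ B\Bigr]
\]
do not all vanish at $z_j=e^{-p\Lambda_j}$. These minors belong to $\Q[p,z]$, and one of them equals $\det(pI_d-G)$ at $z=0$.

(i) Compute their greatest common divisor $f$. Suppose that $f$ is not a monomial and that the delays are linearly independent over $\Q$. The entire function $f(p,e^{-p\Lambda_1},\dots,e^{-p\Lambda_N})$ is then not of the form $cp^ke^{\lambda p}$. By Hadamard's factorization theorem it has a nonzero root. So (a) fails for almost every $\Lambda$.

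Suppose that $f$ is a monomial. The common zeros of the minors in $(\C\setminus\{0\})^{N+1}$ then have codimension at least two. The map $(p,\Lambda)\mapsto(p,e^{-p\Lambda_1},\dots,e^{-p\Lambda_N})$ is locally biholomorphic on $(\C\setminus\{0\})\times\C^N$, so their preimage is an analytic set of dimension at most $N-1$. By stratification and the constant rank theorem, its projection to $\C^N$ is covered by countably many complex submanifolds of dimension at most $N-1$. Each of them meets $\R^N$ in a null set. So, for almost every $\Lambda$, (a) holds at all $p\neq0$.

(ii) Write $\Lambda_j=n_j/n$ with positive integers $n_j,n$, and substitute $z_j=w^{n_j}$. Let $f\in\Q[p,w]$ be the greatest common divisor of the resulting minors. If $f$ is not a monomial, then $f(p,e^{-p/n})$ has a nonzero root, as above. Otherwise the minors have finitely many common zeros with $pw\neq0$, and these have algebraic coordinates. By the Hermite--Lindemann theorem, none of them satisfies $w=e^{-p/n}$.
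\end{proof}

\section{Linear relations along a logarithmic spiral}\label{sec:spiral}

The rank conditions fail when a homogeneous linear system, whose coefficients involve $p$ and the numbers $e^{-p\Lambda_j}$, has a nonzero solution. We now study systems of this type in which each exponential is used once.

\begin{definition}
Let $\psi$ be a finite vector of complex unknowns. A \emph{form} is a linear form in $\psi$ with coefficients in $\Z[p]$. A \emph{link} is an equation
\[
Y=e^{-p\epsilon}X,
\]
where $X,Y$ are forms and $\epsilon$ is a real unknown, called the \emph{offset}. A \emph{linkage} is a finite system of links, each with its own offset. A \emph{solution at $p$} consists of values of $\psi$ and of the offsets which satisfy all the links. It is \emph{nontrivial} if $\psi\ne0$.
\end{definition}

The equations $Y=(1\pm e^{-p\epsilon})X$ are links. Conjugating $\psi$ turns a solution at $p$ into a solution at $\bar p$ with the same offsets.

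\begin{lemma}\label{lem:spiral}
Let $p\in\Omega$, $\epsilon\in\R$ and $v=e^{-p\epsilon}$.
\begin{enumerate}[(i)]
\item We have $|1+v|\ge 1/(4r)$.
\item For large $p$, if $|1-v|\le r^{-2}$, then $1-v=p\epsilon\,(1+O(|1-v|))$, uniformly in $\epsilon$.
\item We have $\omega\log|v|-\sigma\Arg v\in2\pi\sigma\Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $|p\epsilon|\le\pi/2$, then $\re v\ge0$ and $|1+v|\ge1$. Otherwise $|\sigma\epsilon|\ge1/(2r)$, and
\[
|1+v|\ge\bigl|1-|v|\bigr|\ge1-e^{-1/(2r)}\ge1/(4r).
\]
(ii) We have $|\sigma\epsilon|=|\log|v||\le2r^{-2}$, so $|p\epsilon|\le4/r$. Thus $1-v=p\epsilon(1+O(|p\epsilon|))$, and in particular $|p\epsilon|=O(|1-v|)$.

(iii) This follows from $\log|v|=-\sigma\epsilon$ and $\Arg v\in-\omega\epsilon+2\pi\Z$.
\end{proof}

The first property lets a linkage express an inequality. Given forms $X,Y$, we denote by $X\preceq Y$ the pair of links
\begin{equation}\label{eq:comp}
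Z=(1+e^{-p\epsilon'})(X+Y),\qquad 2Y=(1+e^{-p\epsilon''})Z,
\end{equation}
and we call it a \emph{comparison}. Each comparison comes with a new unknown $Z$ and two new offsets. In the next two lemmas, $X$ and $Y$ may take any complex values, and the thresholds do not depend on these values.

\begin{lemma}\label{lem:comp}
There is $c_0>0$ such that the following holds.
\begin{enumerate}[(a)]
\item For large $p$, $X\preceq Y$ implies $|X|\le r^3|Y|$ and $|Z|\le 8r|Y|$.
\item For large $p$, if $|X|\le c_0|Y|$, then $X\preceq Y$ can be satisfied with $|\epsilon'|,|\epsilon''|\le2/r$.
\item For any $p\in\C$, if $0\preceq Y$ holds with $|p\epsilon'|,|p\epsilon''|\le1/4$, then $Y=Z=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Lemma~\ref{lem:spiral}(i), $|Z|\le8r|Y|$ and $|X+Y|\le4r|Z|\le32r^2|Y|$. It suffices to take $r\ge33$.

(b) If $Y=0$, take $Z=0$ and zero offsets. Otherwise put $w=X/Y$, $\zeta=p/r$, $s'=r\epsilon'$ and $s''=r\epsilon''$. We must find real $s',s''\in[-2,2]$ such that
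\[
(1+e^{-\zeta s'})(1+e^{-\zeta s''})(1+w)=2 .
\]
For $(\zeta,w)=(i,0)$, the pair $(s',s'')=(\pi/2,-\pi/2)$ is a solution. There, the derivatives of the left-hand side in $s'$ and $s''$ are $-1-i$ and $1-i$, which are linearly independent over $\R$. The implicit function theorem gives a nearby solution for all $(\zeta,w)$ close to $(i,0)$.

(c) We have $2Y=(1+e^{-p\epsilon'})(1+e^{-p\epsilon''})Y$, and both factors have modulus at least $3-e^{1/4}>3/2$.
\end{proof}

Next we force the ratio of two forms to be almost real, with any prescribed polynomial accuracy.

\begin{lemma}\label{lem:align}
Let $K,L$ be positive integers. To any forms $X,Y$ one can associate a linkage with new auxiliary unknowns, denoted by $X\parallel Y$, with the following properties for large $p$.
\begin{enumerate}[(a)]
\item Suppose that $X\parallel Y$ holds. If $Y=0$, then $X$ and all the auxiliary unknowns vanish. If $Y\neq0$, then $|X/Y|\le r^{K+5}$ and $|\im(X/Y)|\le r^{-L}$.
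\item If $Y\neq0$ and $X/Y\in[-r^K,r^K]$, then $X\parallel Y$ can be satisfied with all offsets in $[-2/r,2/r]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $J=K+L+8$. Introduce unknowns $X_1,Z_0,Z_1,Z_2$, and put $X_0=Y$ and $X_2=X_1-X$. The linkage is
\begin{align}
&Z_l=(1-e^{-p\epsilon_l})X_l, && p^JZ_l\preceq X_l &&(l=0,1,2),\label{eq:al1}\\
&X_l\preceq p^{K+1}Y, && p^J(Z_l-Z_0)\preceq Z_0 &&(l=1,2),\label{eq:al2}\\
&Y\preceq p^{J+2}Z_0. \label{eq:al3}
\end{align}

(a) We use Lemma~\ref{lem:comp}(a) throughout. If $Y=0$, then $X_1=X_2=0$ by \eqref{eq:al2}, and all $Z_l$ vanish by \eqref{eq:al1}. The right-hand side of each comparison is then zero, so its auxiliary unknown is zero too.

Let $Y\ne0$. Then $Z_0\ne0$ by \eqref{eq:al3}, and $|Z_l/Z_0-1|\le r^{3-J}$ by \eqref{eq:al2}. Hence all $Z_l$, $X_l$ and $\epsilon_l$ are nonzero. By \eqref{eq:al1}, $|1-e^{-p\epsilon_l}|\le r^{3-J}$. Lemma~\ref{lem:spiral}(ii) gives, for $l=1,2$,
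\[
\frac{X_l}{Y}=\frac{Z_l}{Z_0}\cdot\frac{1-e^{-p\epsilon_0}}{1-e^{-p\epsilon_l}}
=\frac{\epsilon_0}{\epsilon_l}\bigl(1+O(r^{3-J})\bigr).
\]
Also $|X_l/Y|\le r^{K+4}$ by \eqref{eq:al2}. Therefore $\im(X_l/Y)=O(r^{K+7-J})=O(r^{-L-1})$. Since $X=X_1-X_2$, both bounds follow.

(b) Put $\tau_0=1$, $\tau_2=2r^K$ and $\tau_1=\tau_2+X/Y$, so that $1\le\tau_l\le3r^K$. Take $X_l=\tau_lY$ and $\epsilon_l=r^{-J-2}/\tau_l$, and define $Z_l$ by \eqref{eq:al1}. Then
\[
Z_l=p\,r^{-J-2}\,Y\bigl(1+O(r^{-J-1})\bigr),\qquad l=0,1,2.
\]
In each comparison of \eqref{eq:al1}--\eqref{eq:al3}, the quotient of the left-hand side by the right-hand side is thus $O(1/r)$. Lemma~\ref{lem:comp}(b) applies.
\end{proof}

We can now impose polynomial inequalities on real variables, and require some of these variables to lie close to the spiral. We include an integer parameter $\nu$. A \emph{family of linkages} is a linkage whose coefficients lie in $\Z[\nu,p]$.

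\begin{proposition}\label{prop:sim}
Let $\mathcal R$ be a finite subset of $\Z[\nu,p,t_1,\dots,t_s]$, let $I\subset\{1,\dots,s\}$, and let $0<\gamma<1$. There is a family of linkages, with marked offsets $\epsilon_j$ for $j\in I$, which has the following properties.
\begin{enumerate}[(a)]
\item For large $p$, with a threshold independent of $\nu$, if there is a nontrivial solution at $p$, then $|\nu|\le r^\gamma$ and there is $t\in\R^s$ with
\[
|R(\nu,p,t)|\le2r^\gamma\quad(R\in\mathcal R),\qquad |t_j-e^{-p\epsilon_j}|\le r^{-3}\quad(j\in I).
\]
\item Fix $\nu$. Suppose that, for large $p$, we are given $t\in[-r,r]^s$ and real numbers $\epsilon_j$, depending on $p$, such that
\[
R(\nu,p,t)=O(\log^2r)\quad(R\in\mathcal R),\qquad t_j=e^{-p\epsilon_j}\quad(j\in I).
\]
Then for large $p$ there is a nontrivial solution with these marked offsets and with all other offsets in $[-2/r,2/r]$.
\end{enumerate}
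\end{proposition}

\begin{proof}
Add the polynomial $\nu$ to $\mathcal R$; this does not affect the hypothesis of (b). Choose an integer $M\ge4/\gamma$. Let $D$ bound the total degrees of the polynomials $R^M$, $R\in\mathcal R$. We use Lemma~\ref{lem:align} with $K=D$ and $L=D(D+6)+1$.

Introduce an unknown $\psi_\alpha$ for each $\alpha\in\N^s$ with $|\alpha|=\alpha_1+\dots+\alpha_s\le D$, and let $\mathbf e_j$ be the $j$-th unit multi-index. Let $\langle R^M\rangle$ be the form obtained from $R^M$ by replacing each monomial $t^\alpha$ by $\psi_\alpha$. The linkage is
\begin{align}
\psi_\alpha&\parallel\psi_0 &&(1\le|\alpha|\le D),\label{eq:s1}\\
\psi_{\alpha+\mathbf e_j}+p\psi_\alpha&\parallel\psi_{\mathbf e_j}+p\psi_0 &&(1\le|\alpha|<D,\ 1\le j\le s),\label{eq:s2}\\
\langle R^M\rangle&\preceq p\psi_0 &&(R\in\mathcal R),\label{eq:s3}\\
\psi_{\mathbf e_j}&=e^{-p\epsilon_j}\psi_0 &&(j\in I).\label{eq:s4}
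\end{align}

(a) If $\psi_0=0$, then all $\psi_\alpha$ vanish by \eqref{eq:s1}, and all auxiliary unknowns vanish by Lemmas~\ref{lem:comp}(a) and~\ref{lem:align}(a). So we may normalize $\psi_0=1$. Put $\xi_\alpha=\re\psi_\alpha$ and $t_j=\xi_{\mathbf e_j}$. By \eqref{eq:s1},
\begin{equation}\label{eq:s5}
|\psi_\alpha|\le r^{D+5},\qquad|\psi_\alpha-\xi_\alpha|\le r^{-L}.
\end{equation}
With \eqref{eq:s4}, this proves the assertion on $t_j$ for $j\in I$.

Let $X,Y$ be the two sides of \eqref{eq:s2}. Then $|\im(X\bar Y)|\le r^{-L}|Y|^2=O(r^{2D+10-L})$. By \eqref{eq:s5}, $\im(X\bar Y)$ differs by $O(r^{D+6-L})$ from
\[
\im\bigl((\xi_{\alpha+\mathbf e_j}+p\xi_\alpha)(t_j+\bar p)\bigr)=\omega\,(t_j\xi_\alpha-\xi_{\alpha+\mathbf e_j}).
\]
Hence $\xi_{\alpha+\mathbf e_j}=t_j\xi_\alpha+O(r^{2D+9-L})$. As $|t_j|\le r^{D+5}$, induction on $|\alpha|$ gives
\[
\psi_\alpha=t^\alpha+O(r^{D(D+5)-L})=t^\alpha+O(r^{-D-1}).
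\]
By \eqref{eq:s3}, $|\langle R^M\rangle|\le r^4$. For $R=\nu$ this gives $|\nu|\le r^{4/M}\le r^\gamma$. Therefore the coefficients of each $R^M$, seen as a polynomial in $t$, are $O(r^D)$ uniformly in $\nu$. It follows that $|R(\nu,p,t)|^M\le r^4+O(1/r)$, which proves (a).

(b) Take $\psi_\alpha=t^\alpha$. In \eqref{eq:s1} and \eqref{eq:s2}, the right-hand side is nonzero and the quotient is $t^\alpha\in[-r^D,r^D]$. In \eqref{eq:s3} the quotient is $O(r^{-1}\log^{2M}r)$. We conclude by Lemmas~\ref{lem:comp}(b) and~\ref{lem:align}(b).
\end{proof}

\section{Encoding of Diophantine equations}\label{sec:arith}

Let $\Delta=\{(k_1,k_2)\in\Z^2:1\le k_1\le k_2\}$. Fix a standard numbering of programs. For $\nu\in\N$, let $E_\nu$ be the set of elements of $\Delta$ printed by the program with number $\nu$.

\begin{proposition}\label{prop:univ}
There are a family of linkages $\mathcal L_\nu$, with a marked offset $\epsilon_*$, and an integer $r_0\ge33$, such that the following holds for every $\nu\in\N$.
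\begin{enumerate}[(a)]
\item For every nontrivial solution of $\mathcal L_\nu$ at a point $p\in\Omega$ with $r\ge r_0$, there is $(k_1,k_2)\in E_\nu$ such that $e^{-\sigma\epsilon_*}\le(k_1+1)/k_2$.
\item Fix $(k_1,k_2)\in E_\nu$. For large $p$, $\mathcal L_\nu$ has a nontrivial solution with
\[
\epsilon_*=\sigma^{-1}\log(k_2/k_1)+O(1/r)
\]
and with all other offsets $O(1/r)$. Here the threshold and the constants may depend on $\nu,k_1,k_2$.
\item Every nontrivial solution of $\mathcal L_\nu$, at any $p\in\C$, has an offset $\epsilon$ with $|p\epsilon|>1/4$.
\end{enumerate}
\end{proposition}

\begin{proof}
By (F1), there is $U\in\Z[\nu,y_1,\dots,y_n]$ such that, for $\nu\in\N$ and $k_1,k_2\in\Z$,
\[
(k_1,k_2)\in E_\nu\iff U(\nu,k_1,\dots,k_n)=0\ \text{ for some }k_3,\dots,k_n\in\Z .
\]
Let $\kappa\ge1$ be the total degree of $U$, and let $\gamma=1/(\kappa+4)$. We apply Proposition~\ref{prop:sim} to the real variables
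\[
t=(a,\ b,\ \theta,\ \theta',\ y_1,\dots,y_n,\ w_0,\dots,w_n,\ w_*).
\]
The set $I$ indexes $w_0,\dots,w_n,w_*$, and we call the corresponding offsets $\epsilon_0,\dots,\epsilon_n,\epsilon_*$. With the convention $y_0=1$, the set $\mathcal R$ consists of $y_1,\dots,y_n$ and of
\begin{align}
&(p-a)^2+b^2,\label{eq:r1}\\
&p\bigl((\theta-6)^2+\theta'^2-1\bigr),\label{eq:r2}\\
&p\bigl(b(1-w_j)-a\theta y_j\bigr)\qquad(0\le j\le n),\label{eq:r3}\\
&p\,U(\nu,y_1,\dots,y_n),\label{eq:r4}\\
&p\,(y_2w_*-y_1).\label{eq:r5}
\end{align}
We obtain $\mathcal L_\nu$ from the resulting linkage by adding, for each of its complex unknowns $Y$, the comparison $0\preceq Y$. Property (c) then follows from Lemma~\ref{lem:comp}(c). For large $p$, the added comparisons can always be satisfied with offsets in $[-2/r,2/r]$. The added unknowns vanish when the original ones do. It is thus enough to prove (a) and (b) for the original linkage.

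(a) Take $t$ as in Proposition~\ref{prop:sim}(a). All the estimates below are uniform in $\nu$ and in the solution. We know that $\nu$ and the $y_j$ are $O(r^\gamma)$. The imaginary part of \eqref{eq:r1} is $2\omega(\sigma-a)$, and its real part is $(\sigma-a)^2+b^2-\omega^2$. Hence
\[
a=\sigma+O(r^{\gamma-1}),\qquad |b|=\omega+O(r^{\gamma-1}).
\]
The bound on \eqref{eq:r2} gives $4\le\theta\le8$ for large $p$. The bound on \eqref{eq:r3} then gives
\begin{equation}\label{eq:a1}
b(1-w_j)=\sigma\theta y_j+O(r^{2\gamma-1}),\qquad\text{so that}\qquad 1-w_j=O(r^{\gamma-1}\log r).
\end{equation}
The point $v_j=e^{-p\epsilon_j}$ is within $r^{-3}$ of the real number $w_j$. Therefore
\[
\Arg v_j=O(r^{-3}),\qquad \log|v_j|=w_j-1+O(r^{2\gamma-2}\log^2r).
\]
By Lemma~\ref{lem:spiral}(iii), $\omega(1-w_j)$ is within $O(r^{3\gamma-1})$ of $2\pi\sigma\Z$. The same is then true of $b(1-w_j)$, whatever the sign of $b$. We compare with \eqref{eq:a1} and divide by $\sigma$, using $|\sigma|\ge1/2$. This gives integers $k_0,\dots,k_n$ such that
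\[
\theta y_j=2\pi k_j+O(r^{3\gamma-1}),\qquad 0\le j\le n .
\]
Since $y_0=1$ and $4\le\theta\le8$, we get $k_0=1$ and $\theta=2\pi+O(r^{3\gamma-1})$. Consequently
\[
y_j=k_j+O(r^{4\gamma-1})=k_j+o(1),\qquad1\le j\le n.
\]
The mean value theorem and the bound on \eqref{eq:r4} yield
\[
U(\nu,k_1,\dots,k_n)=O(r^{\gamma-1})+O\bigl(r^{(\kappa-1)\gamma}\,r^{4\gamma-1}\bigr)=O(r^{-\gamma}).
\]
The left-hand side is an integer, so it vanishes for large $p$. Thus $(k_1,k_2)\in E_\nu$, and in particular $1\le k_1\le k_2$.

Finally, \eqref{eq:r5} gives $y_2w_*=k_1+o(1)$. Hence $|w_*|\le2$ for large $p$, and $k_2w_*=k_1+o(1)$. As $k_2=O(r^\gamma)$ and $|w_*-e^{-p\epsilon_*}|\le r^{-3}$, we obtain $k_2|e^{-p\epsilon_*}|\le k_1+1$ for large $p$. We let $r_0$ exceed the finitely many thresholds used so far.

(b) Complete $(k_1,k_2)$ to an integer zero $(k_1,\dots,k_n)$ of $U(\nu,\cdot)$, and put $k_0=1$. Take
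\[
a=\sigma,\quad b=\omega,\quad\theta=2\pi,\quad\theta'=\sqrt{1-(2\pi-6)^2},\quad y_j=k_j,\quad\epsilon_j=\frac{2\pi k_j}{\omega}.
\]
Let $\epsilon_*$ be a point of $(2\pi/\omega)\Z$ nearest to $\sigma^{-1}\log(k_2/k_1)$. Then $w_j=e^{-p\epsilon_j}$ and $w_*=e^{-p\epsilon_*}$ are real, and
\[
w_j=1-\frac{2\pi k_j\sigma}{\omega}+O\Bigl(\frac{\sigma^2}{r^2}\Bigr),\qquad w_*=\frac{k_1}{k_2}+O\Bigl(\frac{|\sigma|}{r}\Bigr).
\]
The polynomials \eqref{eq:r1}, \eqref{eq:r2} and \eqref{eq:r4} vanish. The others are $O(\sigma^2)$, hence $O(\log^2r)$. All the variables lie in $[-r,r]$ for large $p$, so Proposition~\ref{prop:sim}(b) applies.
\end{proof}

\section{Realization of linkages by delay systems}\label{sec:real}

Consider a linkage in the unknown $\psi\in\C^\ell$, whose coefficients have degree at most $K$ in $p$. Each of its forms is a linear form with integer coefficients in the vectors $\phi^k=p^k\psi$, $0\le k\le K$. In both lemmas below, the dimensions of the system depend only on $\ell$, $K$ and the number of links.

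\begin{lemma}\label{lem:realdiff}
Number the links as $Y_j=e^{-p\epsilon_j}X_j$, $2\le j\le N-1$. One can compute integer matrices $A_1,\dots,A_N,G,B$, with $\rank[A_N,B]=d$, for which the following are equivalent:
\begin{enumerate}[(i)]
\item System~\eqref{eq:diff} is not controllable at $\Lambda$;
\item there is $p\in\C$ with $e^{p\Lambda_1}=2$ and $e^{p\Lambda_N}=2^N$ at which the linkage has a nontrivial solution with offsets $\epsilon_j=\Lambda_j-j\Lambda_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $z_j=e^{-p\Lambda_j}$ and $z_0=\int_0^{\Lambda_N}e^{-ps}ds$. Consider the following equations in $\phi=(\phi^0,\dots,\phi^K)\in\C^{\ell(K+1)}$, where $X_j,Y_j$ are read as integer linear forms in $\phi$:
\begin{equation}\label{eq:pencil}
\begin{aligned}
(2z_1-2^Nz_N)\,\phi&=0,\\
(2^N-1)z_N\,\phi^k-z_0\,\phi^{k+1}&=0&&(0\le k<K),\\
2^Nz_N\,Y_j-2^jz_j\,X_j&=0&&(2\le j\le N-1).
\end{aligned}
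\end{equation}
They can be written $\phi^T\sum_{j=0}^Nz_jC_j=0$, with integer matrices $C_j$ that have one column for each of the $m$ scalar equations. Take the system with state $x=(x^{\rm a},x^{\rm b})\in\R^{\ell(K+1)}\times\R^m$ given by
\[
\begin{aligned}
x^{\rm a}(t)&=2^Nx^{\rm a}(t-\Lambda_N)+\sum_{j=1}^NC_jx^{\rm b}(t-\Lambda_j)+C_0\int_0^{\Lambda_N}x^{\rm b}(t-s)\,ds,\\
x^{\rm b}(t)&=u(t).
\end{aligned}
\]
It satisfies $\rank[A_N,B]=d$. By Proposition~\ref{prop:crit}, it is not controllable exactly when $[H(p),B]$ has a nonzero left null vector for some $p$. The left null vectors are the vectors $(\phi^T,0)$ such that $(1-2^Nz_N)\phi=0$ and \eqref{eq:pencil} holds.

For $\phi\neq0$, the first condition means $2^Nz_N=1$. Then $p\ne0$ and $z_0=(2^N-1)z_N/p$. The three lines of \eqref{eq:pencil} become
\[
2z_1=1,\qquad\phi^{k+1}=p\phi^k,\qquad Y_j=z_1^{-j}z_jX_j .
\]
With $\psi=\phi^0$, this is (ii).
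\end{proof}

\begin{lemma}\label{lem:realret}
One can compute integer matrices $A_0,A_1,B$ with the following properties, where $\mathbf 1=(1,\dots,1)$.
\begin{enumerate}[(a)]
\item If System~\eqref{eq:ret} is not spectrally controllable at $\Lambda$, there are an entry $\tau$ of $\Lambda$ and a root $p$ of $p=e^{-p\tau}$ at which the linkage has a nontrivial solution with offsets of the form $\Lambda_j-\tau$.
\item If the linkage has a nontrivial solution at a root of $p=e^{-p}$, with offsets of modulus at most $\eta<1$, then System~\eqref{eq:ret} is not spectrally controllable at some $\Lambda$ with $\|\Lambda-\mathbf 1\|\le\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $d=\ell(K+2)+m$, where $m$ is $\ell$ plus the number of links, and let $B$ be the inclusion of the last $m$ coordinates. The left null vectors of $B$ are the vectors $(\phi^T,0)$, where $\phi=(\phi^0,\dots,\phi^{K+1})$ and $\phi^k\in\C^\ell$. Each column of $pI_d-A_0-A_1\diag(e^{-p\Lambda_j})$ imposes one equation on $\phi$. Its left-hand side is $p$ times the corresponding entry of $(\phi^T,0)$. Its right-hand side is $F(\phi)+zF'(\phi)$, where $z=e^{-p\Lambda_j}$ belongs to this column alone. The integer linear forms $F,F'$ can be chosen freely through $A_0$ and $A_1$.

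For the first $\ell(K+2)$ columns, we choose the equations
\[
p\phi^k_i=\phi^{k+1}_i\quad(0\le k\le K),\qquad p\phi_i^{K+1}=z\phi_i^{K+1},\qquad 1\le i\le\ell .
\]
For the last $m$ columns, we choose
\[
0=\phi^1_i-z\phi^0_i\quad(1\le i\le\ell),\qquad 0=pY-zX\quad\text{for each link }Y=e^{-p\epsilon}X.
\]
Here $pY$ and $X$ are read as integer linear forms in $\phi$, and $z$ has a different delay in each equation.

If $\phi\ne0$ solves these equations, then $\phi^k=p^k\psi$ with $\psi=\phi^0\ne0$. Choose $i$ with $\psi_i\ne0$. The equation $\phi_i^1=z\phi_i^0$ gives $p=e^{-p\tau}$, where $\tau$ is its delay. Dividing $pY=e^{-p\Lambda_j}X$ by $p$ proves (a).

For (b), take $\phi^k=p^k\psi$. Give the delay $1+\epsilon$ to the column of a link with offset $\epsilon$, and the delay $1$ to every other column. All the equations are then satisfied.
\end{proof}

\section{Delay margins and undecidability}\label{sec:main}

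\begin{theorem}\label{th:main}
There are integers $d,m,N$, a rational $\rho_0>0$ and an algorithm with the following property, where $\Lambda^0=(1,2,\dots,N)$. Given a program that computes a sequence $(\mu_l)_{l\in\N}$ of rationals in $[0,\rho_0]$, with infimum $\mu$, the algorithm returns integer matrices $A_1,\dots,A_N,G,B$ of these dimensions such that:
\begin{enumerate}[(i)]
\item whenever $\|\Lambda-\Lambda^0\|\le\mu$, System~\eqref{eq:diff} is $L^q$ approximately controllable for every $q\in[1,+\infty)$ and in every time $T>2d\Lambda_N$;
\item the delay margin of System~\eqref{eq:diff} at $\Lambda^0$ is exactly $\mu$.
\end{enumerate}
\end{theorem}

\begin{proof}
Number the links of $\mathcal L_\nu$ from $2$ to $N-1$ so that $\epsilon_*=\epsilon_{N-1}$, and apply Lemma~\ref{lem:realdiff} with a degree bound $K$ valid for all $\nu$. The dimensions do not depend on $\nu$. Set
\[
\rho_0=\frac1{4Nr_0},\qquad h(\rho)=2^{\,N-1-N(N-1+\rho)/(N-\rho)}\quad(0\le\rho\le\tfrac12).
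\]
The function $h$ is computable, continuous and strictly decreasing, and $h(0)=1$. Since $h(\mu)=\sup_lh(\mu_l)$, the given program yields a program that prints the set
\begin{equation}\label{eq:E}
\Bigl\{(k_1,k_2)\in\Delta:\ \frac{k_1+1}{k_2}<h(\mu)\Bigr\}.
\end{equation}
The algorithm computes the number $\nu$ of that program, so that $E_\nu$ is the set \eqref{eq:E}, and returns the system associated with $\mathcal L_\nu$.

Suppose that this system is not controllable at $\Lambda$, and that $\rho=\|\Lambda-\Lambda^0\|\le\rho_0$. Take $p$ and a nontrivial solution as in Lemma~\ref{lem:realdiff}(ii). The offsets $\Lambda_j-j\Lambda_1$ have modulus at most $N\rho_0$, so $r>r_0$ by Proposition~\ref{prop:univ}(c). Moreover
\[
\sigma=\frac{\log2}{\Lambda_1}=\frac{N\log2}{\Lambda_N},
\]
and $\sigma\in[1/2,1]$ because $\Lambda_1\in[3/4,5/4]$. After a conjugation, if needed, we have $p\in\Omega$. Proposition~\ref{prop:univ}(a) and \eqref{eq:E} give $e^{-\sigma\epsilon_*}<h(\mu)$. On the other hand,
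\[
e^{-\sigma\epsilon_*}=2^{\,N-1-N\Lambda_{N-1}/\Lambda_N}\ge h(\rho).
\]
Hence $\rho>\mu$. As $\mu\le\rho_0$, this proves (i), in view of Proposition~\ref{prop:crit}. In particular, the margin is at least $\mu$.

For the opposite inequality, let $\rho\in(\mu,1/2)$ be such that $h(\rho)$ is rational. These numbers accumulate at $\mu$. Write $h(\rho)=k_1/k_2$, not necessarily in lowest terms, with $k_2$ so large that $(k_1,k_2)\in E_\nu$. Put
\[
\Lambda_1=1-\frac\rho N,\qquad\Lambda_N=N-\rho,\qquad p=\frac{\log2+2\pi ik}{\Lambda_1}\quad(k\in\N).
\]
Then $e^{p\Lambda_1}=2$ and $e^{p\Lambda_N}=2^N$, and $p\in\Omega$ when $k$ is large. Take the offsets given by Proposition~\ref{prop:univ}(b), and set $\Lambda_j=j\Lambda_1+\epsilon_j$ for $2\le j\le N-1$. As $k\to\infty$,
\[
\Lambda_j\to j-\frac{j\rho}N\quad(j\ne N-1),\qquad
\Lambda_{N-1}\to\Lambda_1\bigl(N-1-\log_2h(\rho)\bigr)=N-1+\rho .
\]
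So $\|\Lambda-\Lambda^0\|\to\rho$, and the delays are positive and increasing when $k$ is large. By Lemma~\ref{lem:realdiff}, the system is not controllable at these delays. The margin is therefore at most $\rho$. Letting $\rho$ tend to $\mu$ proves (ii).
\end{proof}

\begin{corollary}\label{cor:main}
Let $d,m,N,\rho_0,\Lambda^0$ be as in Theorem~\ref{th:main}. Consider the systems \eqref{eq:diff} of these dimensions which have integer matrices and are controllable at $\Lambda^0$.
\begin{enumerate}[(i)]
\item It is undecidable whether such a system is controllable at every $\Lambda$ with $\|\Lambda-\Lambda^0\|\le\rho_0$.
\item Whether such a system is controllable on some neighbourhood of $\Lambda^0$ is a $\Sigma^0_2$-hard problem. In particular, it is not decidable in the limit.
\item One of these systems has a delay margin at $\Lambda^0$ which is positive and not computable.
\end{enumerate}
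\end{corollary}

\begin{proof}
Given a program that prints a set $S\subset\N$, let $S_l$ be the set printed during its first $l$ steps. Apply Theorem~\ref{th:main} with $\mu_l=\rho_02^{-\#S_l}$. The resulting system is controllable at $\Lambda^0$. It is controllable on the box of radius $\rho_0$ if and only if $S$ is empty, and on a neighbourhood of $\Lambda^0$ if and only if $S$ is finite. Items (i) and (ii) follow from (F2).

For (iii), fix a recursively enumerable set $S$ that is not decidable, and take
\[
\mu_l=\rho_0\Bigl(1-\sum_{k\in S_l}4^{-k-1}\Bigr).
\]
Then $\mu\ge2\rho_0/3$, and computing $\mu$ to arbitrary accuracy would decide membership in $S$.
\end{proof}

\begin{remark}
Consider a numerical test which receives the integer matrices, may ask for the delays to any finite accuracy, and may run forever, but never wrongly answers ``controllable''. Run it at $\Lambda^0$, answering each of its requests with $\Lambda^0$ itself. If it answers ``controllable'', the margin is positive, since the run is the same for all sufficiently close delays. By Corollary~\ref{cor:main}(ii), the systems with positive margin do not form a recursively enumerable set. So every such test fails to certify some system that is controllable on a whole neighbourhood of $\Lambda^0$.
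\end{remark}

We finish with the retarded equation. Here each delay acts on a single scalar signal, and the nominal system is $\dot x(t)=A_0x(t)+A_1x(t-1)+Bu(t)$.

\begin{theorem}\label{th:ret}
There are integers $d,m$ and a rational $\rho_1>0$ such that the following problems are undecidable, for systems \eqref{eq:ret} of these dimensions which have integer matrices and are spectrally controllable at $\mathbf 1$:
\begin{enumerate}[(i)]
\item is the system spectrally controllable at every $\Lambda$ with $\|\Lambda-\mathbf 1\|\le\rho_1$?
\item is the system spectrally controllable on some neighbourhood of $\mathbf 1$?
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:realret} to $\mathcal L_\nu$, and set $\rho_1=1/(8r_0)$. By Proposition~\ref{prop:univ}(c), no nontrivial solution has all its offsets equal to zero. So the system is spectrally controllable at $\mathbf 1$.

Suppose that it is not spectrally controllable at some $\Lambda$ with $\|\Lambda-\mathbf 1\|\le\rho_1$. Take $\tau$ and $p$ from Lemma~\ref{lem:realret}(a). The offsets have modulus at most $2\rho_1$, so $r>r_0$ by Proposition~\ref{prop:univ}(c). From $p=e^{-p\tau}$ we get $\sigma=-\tau^{-1}\log r$, where $\tau\in[3/4,5/4]$. After a conjugation, if needed, $p\in\Omega$. By Proposition~\ref{prop:univ}(a), $E_\nu$ is not empty.

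Conversely, suppose that $E_\nu$ is not empty. By Hadamard's theorem, the equation $p=e^{-p}$ has infinitely many roots. They are symmetric about the real axis and satisfy $\sigma=-\log r$, so a sequence of them tends to infinity in $\Omega$. Along this sequence, Proposition~\ref{prop:univ}(b) gives nontrivial solutions whose offsets are all $O(1/\log r)$. By Lemma~\ref{lem:realret}(b), the delay margin at $\mathbf 1$ is zero.

Each of the two questions thus has a positive answer exactly when $E_\nu$ is empty. This is undecidable by (F2).
\end{proof}

\section{Conclusion}

The frequency criteria describe exactly when Systems~\eqref{eq:diff} and~\eqref{eq:ret} are controllable. When there are many inputs, however, they cannot be turned into a complete algorithm once the delays carry an uncertainty, no matter how small. For System~\eqref{eq:diff}, this is so even though controllability at rational delays and for almost all delays can be decided by polynomial algebra. A numerical method of the kind asked for in \cite{F1} must therefore be incomplete, or be restricted to a smaller class of systems, or use exact information on the delays.

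Three cases are not settled here. The first is a small number of inputs, and in particular $m=1$; our construction uses one input for each link. The second is $G=0$; we need the factor $1/p$ produced by the distributed delay in order to measure the gap in the spiral. The third is a single, exactly known, incommensurable delay vector such as $(1,\pi)$, where the test leads to questions of transcendental number theory.

\end{document}
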